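# Tight Bit Bounds for Centroid Assignment in Long Massive-Domain Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the memory needed to assign every record of a categorical stream with $d$ attributes to a cluster whose dot-product similarity is within $b$ of the best among $k$ clusters. Let $N$ be a known bound on the stream length, let $\gamma\le 1/4$ be the failure probability, and put $L=\ln(N/\gamma)$. Aggarwal's CSketch algorithm uses $O(kd^2L/(bf))$ counters, and its guarantee covers only clusters that hold a fraction $f$ of the data. We cover all clusters with $O(k\Phi)$ *bits*, where

$$\Phi=\min\left\{\frac{d^2L}{b^2},\ \frac{d^{3/2}\sqrt L+dL}{b}\right\}.$$

The stream is fixed in advance, memory is measured between records, and random hash functions are free. For attribute domains of size $M$, a non-uniform version pays for its randomness with $O(L+\log d+\log\log M)$ further bits. We also prove that every algorithm needs $\Omega(k\Phi)$ bits when $k,d\ge2$, $b\le d/60$, $M\ge\sqrt{N/\gamma}$, and $N$ is at least a large constant times $(kd/b)^4$.

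## I. Introduction

Attributes such as network addresses and product codes take so many values that a stream clustering algorithm cannot store its centroids. Aggarwal [1] proposed keeping each centroid in a count-min sketch [7] and sending each record to the centroid with the largest estimated dot product. His main result ([1], Theorem 6 and Observation 3) states that $O(d^2L/(bf))$ counters per cluster suffice to avoid, with probability $1-\gamma$, every assignment error of margin $b$ into a cluster that holds a fraction $f$ of the records.

Three separate costs are contained in this bound:

- **Feedback.** The sketches decide the assignments, so the contents of a cluster depend on its hash functions. The analysis in [1] handles this by charging each cluster for the collisions of the whole stream, which costs the factor $1/f$.
- **Bias.** Count-min errors all have the same sign, so they add up over the attributes.
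- **Precision.** Every cell is a full counter, and confidence is obtained by repeating the whole table.

We remove all three costs. We first construct a *ladder table*, which estimates frequencies in a list of length $n$ using about $H$ bits. Its error has mean zero and an exponential tail at scale $n/H$. We then arrange such tables so that none is read while it is still being written. This eliminates feedback at a constant-factor cost in memory. For a stream fixed in advance, and with free hash functions, the resulting algorithm uses $O(\Phi)$ bits per cluster (Theorem 2). This number of bits is smaller than the number of *counters* in [1] by a factor $\Omega(\min\{d,\sqrt{dL}\}/f)$.

In the parameter range given in the abstract, the bound is optimal up to a constant factor in $k,d,b,N$ and $\gamma$ simultaneously (Theorem 3). The lower bound concerns the assignments themselves, so it also applies to algorithms that never estimate a dot product.

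After a review of earlier work, Section II describes and analyzes the algorithm. Section III proves the lower bound, and Section IV summarizes the results and their limits.

### A. Related Work

Stream clustering was studied for metric data in [11] and for categorical data in [2]. Recent work gives small streaming coresets in Euclidean space [19] and Hamming space [8]. Coresets preserve the clustering cost of the whole data set. The task in [1] is different, since it requires a good irrevocable decision for every record.

We know of no later bound stated for this task, but other frequency summaries can be substituted into it. The middle rows below are our own rough calculations for such substitutions. They serve only for comparison.

| Summary | Memory per cluster | Remark |
|---|---|---|
| CSketch [1] | $d^2L/(bf)$ counters | large clusters only |
| Misra–Gries [15] | $d^2/b$ keys with counts | deterministic |
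| Accelerated counters [5] | about $d^2L/b$ bits | analyzed without feedback |
| Sample-and-hold [9], [10] | about $\Phi$ keys with counts | unbiased; see also [18] |
| This paper | $O(\Phi)$ bits | all clusters, with feedback |

The closest predecessor of the ladder table is due to Bhattacharyya, Dey and Woodruff [5]. We borrow their idea of raising the sampling rate as a count grows. Their basic estimator succeeds with constant probability and is amplified by repetition, whereas we need an unbiased estimator with an exponential tail from a single copy. Random signs come from CountSketch [6], and cells of bounded capacity from the q-digest [17] and its variant in [12]. Huang, Yi, Liu and Chen [13] obtained a square-root saving by adding independent unbiased estimates, and used Bloom filters to count the cost in bits. In their distributed setting, each site holds its data before summarizing it.

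Hiding a sketch until it is needed is the sketch-switching idea of Ben-Eliezer, Jayaram, Woodruff and Yogev [4]. Giving shorter blocks geometrically coarser accuracy follows the difference estimators of Woodruff and Zhou [20]. In our problem only the updates are adaptive and the queries are fixed, and we show that the overhead is then constant.

For the lower bound, Jayram and Woodruff [14] proved bounds of the form $\varepsilon^{-2}\log(1/\delta)$ for distance estimation, which corresponds to the first term of $\Phi$. Separating all pairs of a packing by random test vectors is an idea used by Alon and Klartag [3].

## II. Ladder-based Clustering Model

The stream consists of at most $N$ records $X_1,X_2,\dots$. Each has the form $X=(x^1,\dots,x^d)$, with attribute values from domains of size $M\ge2$. The stream is fixed before the algorithm makes its random choices. The first $k\le N$ records start the $k$ clusters, and each later record must be assigned on arrival.

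For a list $I$ of records, let

$$Q_I(X)=\sum_{Y\in I}\bigl|\{r:y^r=x^r\}\bigr|.$$

If cluster $j$ currently consists of the list $C_j$ of $m_j$ records, the dot product of [1] is $D^j(X)=Q_{C_j}(X)/m_j\in[0,d]$. As in [1], it refers to the clusters that the algorithm has actually formed.

We assume $0<b\le d$ and $0<\gamma\le1/4$, so that $L=\ln(N/\gamma)\ge1$. Memory is the worst-case number of bits retained between records. The algorithm may consult a read-only random string, which supplies fully random hash functions. Observation 1 removes this string. We write

$$\Phi(\beta,\Lambda)=\min\left\{\frac{d^2\Lambda}{\beta^2},\ \frac{d^{3/2}\sqrt\Lambda+d\Lambda}{\beta}\right\},\qquad \Phi=\Phi(b,L).$$

**Ladder tables.** A ladder table summarizes a list $y_1,\dots,y_n$ of values of one attribute. It has a parameter $H\le n$, and both $H$ and $n$ are powers of two. Put $w=n/H$. For $i=0,1,2,\dots$, level $i$ has:

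- $R_i=H\,2^{8\cdot2^i}$ cells and a random hash function $h_i$ into these cells;
- a sample weight $w_i=\max\{1,w/4^i\}$;
- for each position $t$, a coin $\xi_{t,i}\in\{0,1\}$ that equals 1 with probability $1/w_i$.

Each value $v$ also has a uniform sign $\sigma(v)\in\{-1,1\}$. All these choices are independent.

A cell stores the number of its samples and the sum of their signs. A level-$i$ cell is *full* when its samples have total weight $2^iw$. This takes exactly $2^iw/w_i\le8^i$ samples. Only nonempty cells are stored.

To insert $y_t$, find the least $i$ for which cell $h_i(y_t)$ of level $i$ is not full. If $\xi_{t,i}=1$, add a sample with sign $\sigma(y_t)$ to that cell. Otherwise do nothing. The number $q(x)$ of occurrences of $x$ is estimated by

$$\hat q(x)=\sigma(x)\sum_{i\ge0}w_i\,S_i[h_i(x)],\tag{1}$$

where $S_i[z]$ is the sum of the signs in cell $z$ of level $i$. A frequent value thus climbs to levels with finer sampling and rarer collisions.

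**Block sketches.** A *block sketch of tolerance $\beta$* is a collection of ladder tables that estimates $Q_I(X)$ within $\beta|I|$. It occupies a memory slot of fixed size. Its parameters are set in Theorem 1.

**The schedule.** Number the records of a cluster $1,2,\dots$. For $m\ge1$ and $a=\lfloor\log_2m\rfloor$, partition $(0,m]$ into dyadic intervals of two kinds:

- the *old* blocks $(0,1]$ and $(2^e,2^{e+1}]$ for $0\le e<a$;
- the *recent* blocks, which partition $(2^a,m]$ according to the binary expansion of $m-2^a$, longest first.

A block of length $2^{a-\ell}$ has *grade* $\ell$. Let $P(m)$ be the resulting set of pairs (block, grade). It contains at most three blocks of each grade.

For each cluster, every pair $(I,\ell)\in\bigcup_{m\le N}P(m)$ has its own independent block sketch. Its tolerance is

$$\beta_\ell=2^{\ell/2}\,b/36,$$

and its confidence parameter is $\Lambda=4L$. The sketch is created when the first record of $I$ arrives, and is deleted when it can no longer be needed. If $\beta_\ell\ge d$, it stores nothing and answers 0, which is always within its tolerance.

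```
Algorithm LadderCluster(Stream, k, b, N, γ)
begin
  set m_1, ..., m_k to 0;
  for each record X_t do
    if t ≤ k then p := t
    else
      for each cluster j do
        E_j := (sum of the answers on X_t of the sketches
                of cluster j indexed by P(m_j)) / m_j;
      p := the first index that maximizes E_j;
    output p;  m_p := m_p + 1;
    create the sketches of cluster p whose blocks begin at m_p;
    insert X_t into its sketches whose blocks contain m_p;
    delete its sketches that lie in no P(m) with m_p ≤ m ≤ N;
end
```

Fig. 1. The LadderCluster algorithm

### A. Analysis

We begin with the error and the size of one ladder table on a fixed list.

**Lemma 1:** For a fixed list, a fixed value $x$, and $|\lambda|\le1/(4w)$,

$$\mathbb E\,e^{\lambda(\hat q(x)-q(x))}\le e^{5\lambda^2w^2}.$$

*Proof:* Let $a_t$ and $\xi_t$ be the weight and the coin at the level to which $y_t$ is routed. Then $\hat q(x)-q(x)=U+\sigma(x)V$, where

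$$U=\sum_{t:\,y_t=x}(a_t\xi_t-1)$$

and $V$ is the signed weight of the samples of other values in the cells of $x$. Routing does not use the signs, so $\sigma(x)$ is independent of $(U,V)$. By Cauchy–Schwarz and $\cosh^2u\le\cosh2u$,

$$\mathbb E\,e^{\lambda(U+\sigma(x)V)}=\mathbb E\bigl[e^{\lambda U}\cosh\lambda V\bigr]\le\bigl(\mathbb E\,e^{2\lambda U}\bigr)^{1/2}\bigl(\mathbb E\cosh2\lambda V\bigr)^{1/2}.\tag{2}$$

Put $\mu=2\lambda$. Given the hash functions and the coins of earlier positions, $a_t$ is determined, and $\xi_t=1$ with probability $1/a_t$. We have $|\mu a_t|\le1/2$, and $e^{u-u^2}\le1+u$ for $u\ge-1/2$. Hence

$$\mathbb E\bigl[e^{\mu(a_t\xi_t-1)-\mu^2a_t^2\xi_t}\mid\text{past}\bigr]\le e^{-\mu}\Bigl(1-\frac1{a_t}+\frac{1+\mu a_t}{a_t}\Bigr)\le1.$$

Positions with $a_t=1$ contribute nothing to $U$. Iterating over the other occurrences of $x$ gives $\mathbb E\,e^{\mu U-\mu^2\Gamma}\le1$, where $\Gamma$ is the sum of $a_t^2\xi_t$ over these occurrences. The samples of $x$ at level $i$ have total weight at most $2^iw$, so on every run

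$$\Gamma\le\sum_{i\ge0}2^iw\cdot w/4^i=2w^2.$$

Therefore $\mathbb E\,e^{2\lambda U}\le e^{8\lambda^2w^2}$.

The level-$i$ cell of $x$ can contain a sample of another value only if some $t$ has $y_t\ne x$, $\xi_{t,i}=1$ and $h_i(y_t)=h_i(x)$. This has probability at most $n/(w_iR_i)\le4^i2^{-8\cdot2^i}$. If $i$ is the highest level with such a sample, then $|V|\le2^{i+1}w$. If there is no such level, then $V=0$. Using $\cosh u-1\le\frac12u^2e^{|u|}$, we obtain

$$\mathbb E\cosh2\lambda V-1\le8\lambda^2w^2\sum_{i\ge0}16^i\,e^{2^i}\,2^{-8\cdot2^i}\le8\lambda^2w^2\sum_{i\ge0}2^{-4\cdot2^i}\le\lambda^2w^2.$$

The middle step holds because $16^i$ and $e^{2^i}$ are each at most $2^{2\cdot2^i}$. Substituting both bounds in (2) proves the lemma. ■

**Lemma 2:** For a fixed list, there is a random variable $\Psi\ge0$ with $\mathbb E\,e^{\Psi/2}\le e^{5H/2}$ such that the table has, at all times, a self-delimiting encoding of $O(H+\Psi)$ bits.

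*Proof:* Let $K_i$ and $F_i$ be the numbers of nonempty and of full cells at level $i$. The nonempty levels form an initial segment, whose length we write in unary.

Divide each such level into $\max\{1,H/2^i\}$ equal groups of cells, and write the number of nonempty cells of each group in unary. For each nonempty cell, write its offset in its group, using at most $8\cdot2^i+i$ bits, and its contents, using $O(i+1)$ bits. The total length is $O(H+\sum_i2^iK_i)$. The $K_i$ never decrease, so it suffices to bound this sum at the end of the list.

For $i\ge1$, call a value *$i$-eligible* if $\xi_{t,i}=1$ at one of its positions $t$. Let $c_{i,z}$ be the number of $i$-eligible values that $h_{i-1}$ maps to $z$, and put

$$Y_i=\sum_z\max\{c_{i,z}-1,0\}.$$

A value with a sample at level $i$ is $i$-eligible, and its cell at level $i-1$ is full. Thus $K_i\le F_{i-1}+Y_i$. Also $K_0=F_0$, since one sample fills a level-0 cell. If $W$ is the total weight of all samples, then $\sum_i2^iF_i\le W/w$. Consequently

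$$\sum_i2^iK_i\le3\Psi,\qquad\text{where }\ \Psi=\frac Ww+\sum_{i\ge1}2^iY_i.$$

Given the past, position $t$ multiplies the expectation of $e^{W/w}$ by $1+(e^{a_t/w}-1)/a_t\le1+2/w$. Hence $\mathbb E\,e^{W/w}\le e^{2H}$.

Now fix $i\ge1$. Put $u=2^i$, $R=R_{i-1}=H2^{4u}$ and $\nu=H4^i/R$. The expected number of eligible values is at most $n/w_i\le R\nu$, and $e^u\nu\le4^i2^{-2u}\le1$. For each cell $z$,

$$e^{u\max\{c_{i,z}-1,0\}}\le1+\sum_{|S|\ge2}e^{u(|S|-1)}\,\mathbf 1[\text{all values in }S\text{ are eligible and map to }z],$$

where $S$ ranges over sets of values. Multiply these inequalities over $z$ and expand. A term vanishes if two of its sets overlap. In every other term the expectation factorizes, because distinct values use independent coins and hash values. Therefore

$$\mathbb E\,e^{uY_i}\le\Bigl(1+\sum_{c\ge2}\frac{e^{u(c-1)}\nu^c}{c!}\Bigr)^R\le\exp(Re^u\nu^2)\le\exp\bigl(H\,16^i\,2^{-2\cdot2^i}\bigr).$$

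The variable $Y_i$ depends only on $h_{i-1}$ and the level-$i$ coins, so the $Y_i$ are independent. Since $\sum_{i\ge1}16^i2^{-2\cdot2^i}=1+1+\frac1{16}+\dots<3$, we get $\mathbb E\exp(\sum_i2^iY_i)\le e^{3H}$. Cauchy–Schwarz now gives $\mathbb E\,e^{\Psi/2}\le e^{5H/2}$. ■

Both lemmas bound exponential moments, so they combine over the attributes without any repetition of tables.

**Theorem 1:** Let $0<\beta<d$ and $\Lambda\ge1$, and let $n$ be a power of two. There is a block sketch of $O(\Phi(\beta,\Lambda))$ bits with the following property. For every fixed list $I$ of $n$ records and every fixed $X$, its answer is within $\beta n$ of $Q_I(X)$ with probability at least $1-e^{-\Lambda}$.

*Proof:* We first give a basic construction. Put $\Delta=16(\sqrt{d\Lambda}+\Lambda)$, and let $H$ be the least power of two that is at least $\max\{1,\Delta/\beta\}$. We may assume $n\ge H$, since otherwise we insert each record $H/n$ times and rescale the answer. Keep an independent ladder table for each attribute, and add their estimates for $x^1,\dots,x^d$.

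Apply Lemma 1 with $\lambda=\pm\theta/w$, where $\theta=\frac14\min\{1,\sqrt{\Lambda/d}\}$. The total error exceeds $\Delta w$, which is at most $\beta n$, with probability at most

$$2\exp(5d\theta^2-\theta\Delta)\le2e^{-3\Lambda}.$$

By Lemma 2, the variables $\Psi$ of the $d$ tables sum to more than $5dH+6\Lambda$ with probability at most $e^{-3\Lambda}$. We allot the corresponding $O(dH+\Lambda)$ bits. A sketch that outgrows this slot stops and answers 0. The basic construction therefore fails with probability at most $3e^{-3\Lambda}$.

Let $s=\lceil16d^2\Lambda/\beta^2\rceil\le17d^2\Lambda/\beta^2$. If $s\ge d$, we use the basic construction. In this case $\beta\le\sqrt{17d\Lambda}$, so $H=O(\Delta/\beta)$ and the size is $O((d^{3/2}\sqrt\Lambda+d\Lambda)/\beta)$. Since $\beta\le\sqrt{17d\Lambda}$ and $\beta<d$, this is also $O(d^2\Lambda/\beta^2)$.

If $s<d$, use the random string to draw $s$ attributes independently and uniformly. Each attribute contributes a number in $[0,n]$ to $Q_I(X)$. By Hoeffding's inequality, $d/s$ times the sum of the sampled contributions is within $\beta n/2$ of $Q_I(X)$, except with probability $2e^{-s\beta^2/(2d^2)}\le2e^{-8\Lambda}$.

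Apply the basic construction to these $s$ attributes with tolerance $\beta'=\beta s/(2d)$, and multiply its answer by $d/s$. We have $\beta'\ge2\sqrt{s\Lambda}$ and $\beta'\ge8\Lambda$, so $H=O(1)$. The size is $O(s+\Lambda)=O(d^2\Lambda/\beta^2)$. This is the smaller term of $\Phi(\beta,\Lambda)$, because $s<d$ implies $\beta>4\sqrt{d\Lambda}$.

In both cases the failure probability is at most $3e^{-3\Lambda}+2e^{-8\Lambda}\le e^{-\Lambda}$. ■

We next show that the schedule costs only a constant factor.

**Lemma 3:** LadderCluster retains $O(\Phi)$ bits per cluster.

*Proof:* Let a cluster have size $m\ge1$, and put $a=\lfloor\log_2m\rfloor$. A sketch $(I,\ell)$ is in memory only if $I$ has begun and $(I,\ell)\in P(m')$ for some $m'\ge m$. We count such sketches for a fixed grade $\ell$.

For an old block $(2^e,2^{e+1}]$, the two conditions give $e\le a$ and $e+\ell\ge a$. Together with $(0,1]$, this allows at most $\ell+2$ old blocks.

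A recent block of $P(m')$ begins after position $2^{\lfloor\log_2m'\rfloor}$, so the conditions force $\lfloor\log_2m'\rfloor=a$. Its length is then $n=2^{a-\ell}$. If the block is $(cn,(c+1)n]$, then $cn<m\le m'<(c+2)n$. This allows at most two values of $c$.

The definition of $\Phi$ gives $\Phi(\beta_\ell,4L)=O(2^{-\ell/2}\Phi)$. By Theorem 1, the sketches occupy

$$\sum_{\ell\ge0}(\ell+4)\,O(2^{-\ell/2}\Phi)=O(\Phi)$$

bits. Their identities, slot sizes and current positions are all determined by $m$. Storing $m$ takes $O(L)=O(\Phi)$ bits, since $b\le d$. ■

Theorem 1 requires a fixed list, whereas the clusters depend on earlier estimates. The next lemma closes this gap.

**Lemma 4:** With probability at least $1-\gamma$, every estimate computed in Fig. 1 satisfies $|E_j-D^j(X_t)|\le b/3$.

*Proof:* Fix a cluster $j$, a pair $(I,\ell)$ and an index $t$. Condition on the randomness of all sketches except sketch $(I,\ell)$ of cluster $j$.

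This sketch is not queried until cluster $j$ has received the last record of $I$. It has its own slot, so an overflow affects no other sketch. Hence no assignment up to that moment depends on its randomness. The conditioning therefore determines whether $I$ is ever completed and, if so, which records it contains. The record $X_t$ is fixed as well. By Theorem 1, the probability that $I$ is completed and the sketch misses its tolerance on $X_t$ is at most $e^{-4L}$.

There are at most $N$ clusters, $2N$ dyadic blocks, $N$ grades and $N$ indices. Since $2N^4e^{-4L}=2\gamma^4\le\gamma$, all completed sketches meet their tolerances on all records with probability at least $1-\gamma$. In that event, with $a=\lfloor\log_2m_j\rfloor$,

$$|E_j-D^j(X_t)|\le\frac3{m_j}\sum_{\ell\ge0}\beta_\ell\,2^{a-\ell}\le\frac b{12}\sum_{\ell\ge0}2^{-\ell/2}<\frac b3.\qquad■$$

In [1], an assignment to $p$ is an *$(f,b)$-significant error* if $p$ holds at least a fraction $f$ of the records, the truly best cluster is $q\neq p$, and the estimates satisfy $E_p\ge E_q+b$. To compare arbitrary algorithms, we also need a notion that does not mention estimates.

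**Definition 1:** Assigning $X$ to cluster $p$ is a *$b$-error* if $D^p(X)<\max_jD^j(X)-b$.

**Theorem 2 (main theorem):** Let $0<b\le d$ and $0<\gamma\le1/4$. Given a read-only random string, LadderCluster retains $O(k\Phi)$ bits. On every fixed stream of at most $N$ records, with probability at least $1-\gamma$, it makes no $b$-error and no $(f,b)$-significant error for any $f$.

*Proof:* The memory bound is Lemma 3. Assume the event of Lemma 4, and let $X$ be assigned to $p$. For every $q$,

$$D^p(X)-D^q(X)\ge E_p-E_q-2b/3.$$

Since $E_p\ge E_q$, there is no $b$-error. If $E_p\ge E_q+b$, then $D^p(X)>D^q(X)$, so $q$ is not the truly best cluster. ■

Newman's argument [16] removes the random string.

**Observation 1:** A non-uniform algorithm that stores all of its randomness has the same guarantee with $O(k\Phi+\log d+\log\log M)$ bits.

*Proof:* Apply Theorem 2 with $\gamma/2$, and draw $K=\lceil7dN\ln M/\gamma\rceil$ independent random strings. For a given stream, Chernoff's bound shows that more than $\gamma K$ of them fail with probability at most $e^{-\gamma K/6}<M^{-dN}$. So some list of $K$ strings works for all streams of length $N$, and hence for their prefixes. Build this list into the transition function and store a uniformly random index into it. The index takes $O(L+\log d+\log\log M)$ bits. ■

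**Observation 2:** The bound has three regimes:

- If $d\le L$, then $\Phi=\Theta(dL/b)$.
- If $d>L$ and $b\le\sqrt{dL}$, then $\Phi=\Theta(d^{3/2}\sqrt L/b)$.
- If $b>\sqrt{dL}$, then $\Phi=d^2L/b^2$.

The worked example of [1], with $d=10$ and $N=10^7$, lies in the first regime. There the dependence on $d$ drops from quadratic to linear.

## III. Lower Bound Results

Put $\varepsilon=b/d$. Throughout this section we assume

$$k,d\ge2,\qquad\varepsilon\le\frac1{60},\qquad\gamma\le\frac14,\qquad N\ge C_0(k/\varepsilon)^4,\qquad M\ge\sqrt{N/\gamma},\tag{3}$$

where $C_0$ is a sufficiently large absolute constant. In particular, $L$ is large.

The algorithm forms its own clusters, and every record used to test it changes one of them. We therefore use a *loading phase*, in which all assignments are forced, followed by a run of *probes* too short to move the centroids much.

**Parameters.** Let $d_2=\lfloor d/2\rfloor\ge d/3$ and $d_1=d-d_2$. We choose a number of groups $s$, an alphabet size $A$, a threshold $\tau$ and a margin $g$.

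- *Case 1: $d_2<L$ or $\varepsilon>1/3000$.* Take $s=1$, $A=\lfloor e^{L/8}\rfloor$ and $\tau=g=1/2$.
- *Case 2: otherwise.* With $\kappa=\lfloor L/24\rfloor\ge1024$, take $s=\min\{d_2,\lfloor\kappa/(960\varepsilon)^2\rfloor\}$, $A=2$, $\tau=s/2$ and $g=\sqrt{s\kappa}/32$. Here $s\ge8\kappa$.

In both cases put $H=\lfloor g/(30\varepsilon s)\rfloor$ and $u=\lfloor d_2/s\rfloor\ge d/(6s)$. Then

$$1\le H\le1/\varepsilon,\qquad ug/H\ge5b,\qquad\Omega(\Phi)\le sH\ln A\le L/\varepsilon^2.\tag{4}$$

To check the last relation, note that $\Phi=(L/\varepsilon)\min\{1/\varepsilon,\,1+\sqrt{d/L}\}$. In Case 1, both $\Phi$ and $sH\ln A$ are $\Theta(L/\varepsilon)$, and $sH\ln A\le L/(8\varepsilon)$. In Case 2, $sH$ lies between $\sqrt{s\kappa}/(1920\varepsilon)$ and $\sqrt{s\kappa}/(960\varepsilon)$. It is therefore at most $\kappa/(960\varepsilon)^2$, and it has order $\min\{\sqrt{dL}/\varepsilon,L/\varepsilon^2\}=\Theta(\Phi)$.

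**Instances.** An instance is an array $z=(z_{j,r,v})$ over $[A]$, indexed by $j\in[k-1]$, $r\in[s]$ and $v\in[H]$. It has $n_0=(k-1)sH$ entries. The Gilbert–Varshamov bound gives a set $\mathcal Z$ of instances, any two of which differ in at least $n_0/4$ entries, with $|\mathcal Z|\ge A^{(1-\alpha)n_0}$. Here

$$\alpha=\tfrac14\log_A(A-1)+\tfrac14\log_A4+\tfrac34\log_A\tfrac43,$$

which is below $5/6$ for every integer $A\ge2$. By (4),

$$\Omega(k\Phi)\le\ln|\mathcal Z|\le kL/\varepsilon^2.\tag{5}$$

**Loading.** Put

$$m=H\lfloor N/(2kH)\rfloor\ge\frac N{4k},\qquad T_0=\lfloor\varepsilon m\rfloor\ge\frac{\varepsilon N}{8k},\qquad\rho=\frac{u\tau}H\le d_1.$$

Form $s$ disjoint groups of $u$ attributes among the last $d_2$. The loading phase for $z$ has $m$ rounds. Each round contains one record intended for each of the clusters $1,\dots,k$, in this order.

- Cluster $j<k$ is given $m/H$ records of each type $v\in[H]$. Such a record has the value $(j,v,z_{j,r,v})$ on all attributes of group $r$, for every $r$. It has the tag $j$ on all other attributes.
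- The records for cluster $k$ have the tag $k$ everywhere, except that $\lfloor m\rho/d_1\rfloor$ of them have the symbol $*$ on the first $d_1$ attributes.

**Probes.** A probe is indexed by $(j,x,y)\in[k-1]\times[H]^s\times[A]^s$. It has $*$ on the first $d_1$ attributes, the value $(j,x_r,y_r)$ on group $r$, and a new symbol $\bot$ elsewhere. Write $z[j,x]=(z_{j,r,x_r})_{r\le s}$. The probe is *high* for $z$ if $y$ agrees with $z[j,x]$ in at least $\tau+g$ places. It is *low* for $z$ if they agree in at most $\tau-g$ places.

The construction uses at most $k+2+kHA\le3e^{3L/8}\le M$ values per attribute. A loading phase followed by at most $T_0$ probes has at most $N$ records.

**Lemma 5:** Suppose that the loading phase for $z$ is followed by at most $T_0$ probes, and that no $b$-error occurs. Then every high probe $(j,x,y)$ is assigned to cluster $j$, and no low probe $(j,x,y)$ is.

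*Proof:* The first round starts the clusters. By induction, each later loading record has dot product at least $d_2>b$ with its intended cluster, because of the tags, and 0 with every other cluster. So it joins the intended cluster.

Immediately after loading, the dot product of a probe $(j,x,y)$ with cluster $j$ is $u/H$ times the number of agreements. With cluster $k$ it lies in $[\rho-b,\rho]$, since $d/m\le b$. With all other clusters it is 0. The insertion of earlier probes changes each of these numbers by at most $dT_0/m\le b$.

By (4), a high probe thus has $D^j\ge\rho+4b$, while all its other dot products are at most $\rho+b$. A low probe has $D^j\le\rho-4b$, while $D^k\ge\rho-2b$. Both gaps exceed $b$. ■

A probe *separates* two instances if it is high for one and low for the other.

**Lemma 6:** There is a list of $T=\lceil21kLe^{L/8}/\varepsilon^2\rceil$ probes such that every two distinct members of $\mathcal Z$ are separated by some probe of the list.

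*Proof:* Fix $z\ne z'$ in $\mathcal Z$ and choose $(j,x,y)$ uniformly. The expected Hamming distance between $z[j,x]$ and $z'[j,x]$ is at least $s/4$. The distance is therefore at least $s/8$ with probability at least $1/7$. Condition on such a pair $(j,x)$.

In Case 1, the probe separates the instances if $y=z[j,x]$. This has probability $1/A\ge e^{-L/8}$.

In Case 2, give place $r$ the sign $+1$ if $y_r=z_{j,r,x_r}$, and $-1$ otherwise. These signs are independent and uniform. Let $G$ be their sum over the places where $z[j,x]$ and $z'[j,x]$ differ, and let $G'$ be their sum over the other places. The numbers of agreements of $y$ with $z[j,x]$ and with $z'[j,x]$ are

$$\frac{s+G'+G}2\qquad\text{and}\qquad\frac{s+G'-G}2.$$

So the probe separates the instances if $G-|G'|\ge2g$.

A sum of $c$ uniform signs has second moment $c$ and fourth moment at most $3c^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt c/2$ with probability at least $3/32>e^{-3}$. Since $s\ge8\kappa$, the differing places can be split into $\kappa$ parts, each of size at least $s/(16\kappa)$. Hence $G\ge\sqrt{s\kappa}/8=4g$ with probability at least $e^{-3\kappa}\ge e^{-L/8}$. Independently, Chebyshev's inequality gives $|G'|\le2\sqrt s\le2g$ with probability at least $3/4$.

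In both cases, a random probe separates $z$ and $z'$ with probability at least $e^{-L/8}/10$. For $T$ independent probes, the expected number of unseparated pairs is at most $|\mathcal Z|^2\exp(-2.1\,kL/\varepsilon^2)$. By (5), this is less than 1. ■

**Theorem 3:** Assume (3). Suppose that an algorithm makes no $b$-error, with probability at least $1-\gamma$, on every fixed stream of at most $N$ records. Then it retains $\Omega(k\Phi)$ bits. This holds even if the algorithm is non-uniform and has free access to a random string and to the current time.

*Proof:* Let $B=\lfloor1/(2\gamma)\rfloor\ge1/(4\gamma)$, so that $BT_0\ge\varepsilon e^L/(32k)$. By (3), $k^2/\varepsilon^3\le e^{3L/4}$. Since $L$ is large,

$$\frac T{BT_0}\le704\,L\,\frac{k^2}{\varepsilon^3}\,e^{-7L/8}\le704\,L\,e^{-L/8}\le1.$$

We can therefore divide the list of Lemma 6 into at most $B$ batches of at most $T_0$ probes each.

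For each $z$, consider the streams formed by its loading phase followed by one batch. Run the algorithm on all of them with the same random string, in which we include any private coins. Call $z$ *good* if none of these runs contains a $b$-error. Each $z$ is good with probability at least $1-B\gamma\ge1/2$. Fix a random string for which at least half of $\mathcal Z$ is good.

Suppose that two distinct good instances led to the same memory state after loading. The algorithm would then give identical outputs for them on every batch. But some probe $(j,x,y)$ separates the two instances. By Lemma 5, it is assigned to $j$ for exactly one of them, a contradiction.

There are thus at least $|\mathcal Z|/2$ memory states, and (5) completes the proof. ■

In these streams, from the end of the first round until the first $b$-error, every cluster holds at least a fraction $1/(2k)$ of the records. So Theorem 3 remains true if, as in [1], errors count only when the receiving cluster holds at least a fraction $f$, for any $f\le1/(2k)$.

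The same construction shows that randomization is essential.

**Observation 3:** Assume (3) with $\gamma=1/4$, and let $\varepsilon\le1/480$. A deterministic algorithm that never makes a $b$-error needs $\Omega(kd^2\log N/b)$ bits.

*Proof:* Take $s=d_2$, $A=\lfloor e^{L/8}\rfloor$, $\tau=15s/16$ and $g=s/16$, and define $H$, $u$ and $\mathcal Z$ as before. The first two relations of (4) still hold, and hence so does Lemma 5. Any two members $z,z'$ of $\mathcal Z$ have restrictions $z[j,x]$ and $z'[j,x]$ at distance at least $s/8$. The probe $(j,x,z[j,x])$ separates them. All members of $\mathcal Z$ therefore lead to different states after loading, and $\ln|\mathcal Z|\ge(k-1)sH\ln A/6=\Omega(kd^2\log N/b)$. ■

## IV. Conclusions and Summary

For streams fixed in advance, assigning every record to a centroid within $b$ of the best takes $\Theta(k\Phi)$ bits in the range (3). The upper bound also holds outside this range. Compared with CSketch, it needs no minimum cluster size, depends less on the number of attributes, and counts bits instead of counters. When $1/\gamma$ is polynomial in $N$ and Observation 3 applies, it is smaller than the memory of every deterministic algorithm by a factor $\Omega(\min\{d,\sqrt{d\log N}\})$.

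These results concern the memory retained between records. The algorithm uses fully random hash functions, or non-uniformity in their place, whereas CSketch needs only pairwise independence. We have not optimized the constants or the running time, and we report no experiments. It remains open whether explicit hash families attain the same bound, and what the bound is when the records themselves react to earlier assignments.
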